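# The Price of Local Measurements in Quantum Inner Product and Purity Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The inner product $\mathrm{tr}(\rho\sigma)$ of two unknown quantum states is the basic kernel of quantum machine learning, and the purity $\mathrm{tr}(\rho^2)$ is its diagonal. In dimension $D$, both can be estimated from $\Theta(\sqrt D)$ copies if each copy is measured in a global random basis. Experiments instead measure each of $m$ sites separately. We determine the cost of this restriction up to the constant in the exponent.

First, we prove that every protocol using product bases, even adaptively chosen ones, needs $2^{\Omega(m)}\sqrt{D/\log D}$ copies, whatever the dimension $d$ of a site. Second, we give a multilevel estimator that uses $(2d-1)^{m/2}\le 2^{m/2}\sqrt D$ copies, up to factors polynomial in $m$ and the inverse accuracy. For qubits this is $3^{m/2}$, compared with the previous bound $4.5^{m/2}$ and the conjectured bound $3.6^{m/2}$. Third, we show that the nonadaptive complexity for qubits lies between $2.25^{m/2}$ and $3.4^{m/2}$. Our lower bound also shows that measurement circuits on a line need logarithmic depth to attain the global rate.

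## 1 Introduction

Many learning tasks on quantum data reduce to evaluating $\mathrm{tr}(\rho\sigma)$. This quantity is the kernel used by quantum kernel methods (Havlíček et al., 2019), and it is how the outputs of two devices are compared (Elben et al., 2020). The case $\rho=\sigma$ gives the second Rényi entropy (Brydges et al., 2019). When two copies cannot be measured jointly, one measures single copies in shared random bases and treats the outcomes as random features of the states.

The sample complexity is understood when the basis is unrestricted. At fixed accuracy it is $\Theta(\sqrt D)$, both for inner products (Anshu et al., 2022) and for purity (Chen et al., 2021). See Lee and Wadhwa (2026) for the dependence on the accuracy. Cho et al. (2026) attain the rate $\sqrt D$ for purity with two-layer Clifford measurements. All these protocols apply entangling gates across the system.

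The protocols of Brydges et al. (2019) and Elben et al. (2020) use *product bases*, in which every site is measured on its own. The closest work to ours is the worst-case analysis of these protocols by Huang et al. (2026). For $m$ qubits, they prove that $O(4.5^{m/2})$ copies suffice, and they conjecture $O(3.6^{m/2})$ when the local bases are Haar distributed. To our knowledge, the only lower bound valid for all estimators was the unrestricted one, $\Omega(2^{m/2})$. Thus it was open whether product bases can attain the global rate.

We answer this question negatively and find the order of the loss. Our contributions are as follows.

**A lower bound for adaptive product bases.** We show that a family of bases is suboptimal as soon as one pure state has a far-from-uniform outcome distribution in all of them. Product bases have this property, and the resulting overhead is exponential in the number of sites. The same criterion applies to shallow circuits.

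**A multilevel estimator.** The usual estimator pays both for the randomness of the basis and for that of the outcomes. We remove the first cost by splitting the target according to degree and magnitude, with a separate budget for each piece. Together with the lower bound, this shows that $n$ qubits measured in disjoint blocks of $b$ qubits have sample complexity
$$2^{\,n/2+\Theta(n/b)}\qquad\text{for } 1\le b\le cn/\log n .$$

**Explicit bounds without adaptivity.** For qubits, a nonadaptive version of the estimator still improves on the conjectured rate. Table 1 summarizes the qubit case.

| Product-basis protocols | Previous lower | New lower | New upper | Previous upper |
|---|---|---|---|---|
| Nonadaptive | $2$ | $2.25$ | $3.4$ | $4.5$ |
| Adaptive | $2$ | $2+c$ | $3$ | $4.5$ |

*Table 1: Bounds for $m$ qubits at fixed accuracy. An entry $\gamma$ stands for $\gamma^{m/2}$ copies, up to polynomial factors.*

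Section 2 fixes the model. Section 3 bounds the moments of local randomized measurements, and Section 4 builds the estimator. Section 5 gives the lower bounds. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

The system has $m$ sites of dimension $d\ge2$, and $D=d^m$. A state is a positive semidefinite $D\times D$ matrix of trace one. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\mathsf F$ for the swap on $\mathbb C^d\otimes\mathbb C^d$.

We identify an orthonormal basis with the unitary $U$ that has it as columns, and write $v\in U$ for a column. Nets are subsets of the set they cover and refer to the operator norm. For $\delta\le 1$, the unitary group of $\mathbb C^d$ has a $\delta$-net of size at most $(3/\delta)^{2d^2}$.

The letters $c,C$ denote positive absolute constants, and $\lesssim$ hides such a constant.

### 2.2 Measurement Protocols

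Measuring a copy of $\rho$ in $U$ returns $v\in U$ with probability $v^\dagger\rho v$. A *product basis* has the form $U=u_1\otimes\cdots\otimes u_m$. An *adaptive* protocol may choose the basis for each copy using the outcomes of all earlier copies. A *nonadaptive* protocol draws all its bases in advance. A protocol has *accuracy* $\varepsilon\in(0,1)$ if, on every input, its additive error is at most $\varepsilon$ with probability at least $2/3$.

It is enough to study purity. An inner product protocol applied to $\rho=\sigma$ estimates purity, so lower bounds transfer. Conversely,
$$\mathrm{tr}(\rho\sigma)=2\,\mathrm{tr}\big[(\tfrac{\rho+\sigma}2)^2\big]-\tfrac12\mathrm{tr}(\rho^2)-\tfrac12\mathrm{tr}(\sigma^2),$$
and two parties can measure $(\rho+\sigma)/2$ by letting a coin decide who measures. Hence upper bounds transfer with a constant factor loss.

## 3 Local Randomized Measurements

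We first recall the standard kernel and decompose it by degree. We then bound the moments of its components. In this section and the next, $u_1,\dots,u_m$ are independent and Haar distributed.

### 3.1 The Hamming Kernel and its Components

Label outcomes by strings $x\in[d]^m$. For $S\subseteq[m]$, put
$$k_S(x,y)=\prod_{i\in S}\big(\mathbf 1[x_i=y_i]-1/d\big).$$
The kernel of Brydges et al. (2019) and Elben et al. (2020) is
$$f(x,y)=\prod_{i=1}^m\big((d+1)\mathbf 1[x_i=y_i]-1\big)=\sum_{w=0}^m f_w(x,y),\qquad f_w=d^{w-m}(d+1)^w\sum_{|S|=w}k_S .$$
Each $k_S$, and hence each $f_w$, is positive semidefinite. Let $x,y$ be independent outcomes of measuring $\rho$ in $U$, and define
$$X_w=\mathbb E[f_w(x,y)\mid U]\ge0,\qquad A_w=\mathbb E[f_w(x,y)^2\mid U].$$
Define $X$ and $A$ in the same way from $f$.

Expand $\rho=\sum_S\rho_S\otimes(I/\sqrt d)^{\otimes S^c}$, where $\rho_S$ lies in the tensor product, over $i\in S$, of the spaces of traceless Hermitian matrices. The terms are orthogonal, so $\sum_S\|\rho_S\|^2=\mathrm{tr}(\rho^2)$. Let $\mathcal D_u$ be the orthogonal projection onto matrices diagonal in $u$, and set
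$$Y_S=\Big\langle\rho_S,\ \bigotimes_{i\in S}\big((d+1)\mathcal D_{u_i}\big)\,\rho_S\Big\rangle .$$

**Proposition 1.** *We have $X_w=\sum_{|S|=w}Y_S$ and $\mathbb EY_S=\|\rho_S\|^2$. In particular, $\sum_w\mathbb EX_w=\mathrm{tr}(\rho^2)$.*

*Proof.* On functions of $x_S$, the matrix $k_S$ projects onto those that sum to zero in each coordinate. Applied to the marginal law of $x_S$, it gives the diagonal of $d^{(m-|S|)/2}\rho_S$. Taking the squared norm proves the first claim. The second follows from the standard identity
$$\mathbb E\sum_{v\in u}(vv^\dagger)^{\otimes2}=\frac{I+\mathsf F}{d+1},\tag{1}$$
which implies that $(d+1)\,\mathbb E\mathcal D_u$ is the identity on traceless matrices. ∎

### 3.2 Moment Bounds

Define
$$\ell=\frac{2d+1}{d+1},\qquad G_w=\binom mw\frac{(d^2-1)^w}{d^m}.$$
The following theorem is proved in Appendix A.

**Theorem 2.** *For every state $\rho$ and every degree $w$:*

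1. *$|f_w|\le G_w$ and $\ell^wG_w\le(2d-1)^m$.*
2. *$A_w\le A$ and $\mathbb EA\le(2d-1)^m$.*
3. *$\mathbb EX_w^{4/3}\le\ell^{w/3}$.*
4. *If $d=2$, then $\mathbb E[XA]\le(17/5)^m$.*

**Comparison with plain averaging.** Suppose we average $f$ over all pairs of outcomes, using $N$ bases and $M$ copies per basis. The variance has terms of order $\mathrm{Var}(X)/N$ and $\mathbb EA/(NM^2)$. For a pure product state of qubits, $\mathbb EX^2=(6/5)^m$ and $\mathbb EA=3^m$. Making both terms small therefore requires $NM\gtrsim3.6^{m/2}$. To go lower, we use the fact that the rare bases with large $X$ can be recognized from few copies.

## 4 Multilevel Estimation

Our estimator combines two allocation rules. Giving each degree of a kernel expansion its own number of random draws is a device from random feature approximation (Kar and Karnick, 2012), and Wacker et al. (2024) choose these numbers from variance formulas. Trading many coarse trials against a few precise ones goes back to Levin (1987), and was used for quantum identity testing by Yu (2023).

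### 4.1 Estimation in a Single Basis

**Lemma 3.** *Let $k$ be a positive semidefinite kernel on a finite set, and let $\hat\theta$ be its average over distinct pairs among $M\ge2$ i.i.d. samples. Put $\theta=\mathbb Ek(x,y)$ and $\gamma^2=\mathbb Ek(x,y)^2$. Then*
$$\mathrm{Var}(\hat\theta)\le 4\gamma\theta/M+4\gamma^2/M^2 .$$

*Proof.* Let $K$ be the integral operator of $k$ with respect to the sampling law. The variance formula for U-statistics (Hoeffding, 1948) gives
$$\mathrm{Var}(\hat\theta)\le\frac{4\|K\mathbf 1\|_{L^2}^2}{M}+\frac{2\gamma^2}{M(M-1)}.$$
Since $K\succeq0$ has Hilbert–Schmidt norm $\gamma$, we have $\|K\mathbf 1\|_{L^2}^2\le\gamma\langle\mathbf 1,K\mathbf 1\rangle=\gamma\theta$. ∎

### 4.2 Allocating Copies to Degrees and Magnitudes

Let $g_0(t)$ be $t$ clipped to $[0,1]$. For $j\ge1$, let $g_j(t)$ be $t-2^{j-1}$ clipped to $[0,2^{j-1}]$. These functions are 1-Lipschitz, and $\sum_{j\le J}g_j(t)=\min(t,2^J)$ for $t\ge0$.

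Write $\mathrm{Med}(k,M)$ for the median of $R$ independent estimates from Lemma 3, each using $\lceil M\rceil+1$ fresh copies measured in the current basis. We take $R$ to be a large constant times the logarithm of the total number of bases.

> **Algorithm 1: Multilevel purity estimation**
>
> Set $a=(2d-1)^m$, $\delta=c(\varepsilon/m)^2$ and $J_w=\lceil\log_2(\ell^w/\delta^3)\rceil$.
>
> For each $0\le w\le m$ and $0\le j\le J_w$, draw $N_j=\lceil2^j/\delta^2\rceil$ independent product bases. In each of them:
>
> 1. Compute $\hat A=2\max\{a,\ \mathrm{Med}(f_w^2,\,128\,G_w/\sqrt a)\}$.
> 2. Compute $\hat X=\mathrm{Med}\big(f_w,\ 32\hat A^{1/2}/(\delta^22^j)\big)$.
>
> Let $E_{w,j}$ be the average of $g_j(\hat X)$ over these bases. Return $\sum_{w,j}E_{w,j}$.

At level $j$, the number of bases grows like $2^j$ while the number of copies in step 2 shrinks like $2^{-j}$. Step 1 estimates how noisy the basis is. Its cost does not shrink with $j$, which is why the cutoff $J_w$ depends on the degree. The next theorem is proved in Appendix B.

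**Theorem 4 (Upper bound).** *For all $d\ge2$ and $m\ge1$, product bases achieve accuracy $\varepsilon$ with at most $C(m/\varepsilon)^C(2d-1)^{m/2}$ copies.*

### 4.3 A Nonadaptive Version for Qubits

The only adaptive choice in Algorithm 1 is the number of copies in step 2. To remove it, we make three changes:

- Set $a=(17/5)^m/\delta$.
- Use $3a$ in place of $\hat A$ in step 2.
- Replace $\hat X$ by zero whenever $\hat A>3a$.

Theorem 2(4) shows that the discarded bases contribute little. The details are in Appendix B.

**Theorem 5.** *For $m$ qubits, nonadaptive product bases achieve accuracy $\varepsilon$ with at most $C(m/\varepsilon)^C(17/5)^{m/2}$ copies.*

**Remark 6.** The conjecture of Huang et al. (2026) concerns the plain average, and we do not decide it. Theorem 5 improves on the conjectured rate in the same measurement model by using a different estimator.

## 5 Lower Bounds

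We give a criterion for general families of bases, and apply it to product bases and shallow circuits. We end with an explicit nonadaptive bound.

### 5.1 A Flatness Criterion

Define the *flatness* of a distribution $p$ on $q$ points as $\sum_x\sqrt{p(x)/q}$. It is at most one and is multiplicative over independent coordinates. By Cauchy–Schwarz, it does not decrease when coordinates are discarded. Measuring a unit vector $\phi$ in $U$ gives flatness $\|U^\dagger\phi\|_1/\sqrt D$.

**Theorem 7.** *Let $D\ge C$ and $D^{-1/10}\le\eta\le1$. Let $\mathcal B$ be a family of bases with a $(1/D)$-net of size at most $\exp(D^{1/10})$. Suppose that some unit vector $\phi$ has flatness at most $\eta$ in every basis of $\mathcal B$. Then every adaptive protocol with bases in $\mathcal B$ and accuracy $1/20$ uses at least*
$$c\sqrt{\frac{D}{\eta\log D}}$$
*copies.*

The proof is in Appendix C. It compares a superposition of $\phi$ and a random vector with their mixture. The two can be told apart only through collisions on outcomes that both vectors could have produced. Among $N$ samples there are roughly $\eta N^2/D$ of these.

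The difficulty is that $N$ may greatly exceed $\sqrt D$. Other collisions are then plentiful, and neither hypothesis resembles a fixed state. We handle this by revealing extra information that keeps both posteriors Gaussian.

To apply the criterion, we need vectors that are nowhere flat.

**Lemma 8.** *Let $\mathcal F$ be a family of bases of $\mathbb C^q\otimes\mathbb C^k$ with a $1/(80k)$-net $\mathcal N$ satisfying $\log(|\mathcal N|+1)<q/(1600k)$. Then there is a unit vector for which, in every basis of $\mathcal F$, the first index of the outcome has flatness at most $1-1/(80k)$.*

*Proof.* Let $g$ be a standard complex Gaussian vector and put $t=1/(40k)$. The function
$$\Phi_U(g)=q^{-1/2}\sum_{x\in[q]}\|(U^\dagger g)_{x,\cdot}\|$$
is 1-Lipschitz. The inequality $\Gamma(k+\frac12)/\Gamma(k)\le k/\sqrt{k+1/4}$ (Watson, 1959) gives $\mathbb E\Phi_U\le(1-4t)\sqrt{qk}$. The hypothesis forces $q\ge20$, so $\mathbb E\|g\|\ge\sqrt{qk-1/2}\ge(1-t)\sqrt{qk}$.

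By Gaussian concentration, a one-sided deviation of $t\sqrt{qk}$ has probability at most $e^{-q/(1600k)}$ for each of these functions. Hence some $g$ satisfies
$$\Phi_U(g/\|g\|)\le\frac{1-3t}{1-2t}\le1-t\qquad\text{for all }U\in\mathcal N .$$
Passing from $\mathcal N$ to $\mathcal F$ adds at most $t/2$. ∎

### 5.2 Product Bases

**Theorem 9 (Lower bound).** *For all $d\ge2$ and $m\ge C$, every adaptive product-basis protocol with accuracy $1/20$ uses at least $c\,2^{cm}\sqrt{D/\log D}$ copies.*

*Proof.* Product bases on $r$ sites have a $1/80$-net of logarithmic size at most $2rd^2\log(240r)$. For a large absolute constant $r$, Lemma 8 therefore applies with $q=d^r$ and $k=1$, for every $d\ge2$.

Let $\phi$ be the tensor product of $\lfloor m/r\rfloor$ copies of the resulting vector and any unit vector on the remaining sites. Its flatness is at most $\eta=(79/80)^{\lfloor m/r\rfloor}$ in every product basis, and $\eta\ge D^{-1/10}$.

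Finally, product bases on $m$ sites have a $(1/D)$-net of logarithmic size at most $2md^2\log(3mD)$. This is at most $D^{1/10}$ for $m\ge C$, so Theorem 7 applies. ∎

Taking $d=2^b$ and $m=n/b$ in Theorems 4 and 9 gives the characterization announced in the introduction.

**Corollary 10.** *Fix $\varepsilon\le1/20$. Suppose that $n$ qubits are measured in fixed disjoint blocks of $b\le cn/\log n$ qubits. Then the sample complexity of both purity and inner product estimation is $2^{n/2+\Theta(n/b)}$ as $n\to\infty$.*

### 5.3 Shallow Circuits

**Corollary 11.** *Let $n\ge C$ qubits lie on a line, and let $1\le L\le n$. Suppose each copy is measured in the computational basis after an adaptively chosen nearest-neighbor circuit of depth $L$ on these qubits. Then accuracy $1/20$ requires at least*
$$c\,n^{-1/2}\,2^{n/2}\exp\big(cn/(L4^L)\big)$$
*copies. In particular, $2^{n/2}\mathrm{poly}(n)$ copies suffice only if $L\ge(\frac12-o(1))\log_2n$.*

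*Proof.* Divide the line into intervals of length $r=CL$ and a remainder. Call a qubit interior if it is not among the first or last $L$ of its interval.

Put $k=4^L$ and $q=2^{r-2L}$. Depth-$L$ circuits on one interval have a $1/(80k)$-net of logarithmic size $O(rL\log(rLk))$. So Lemma 8 gives a vector whose interior bits always have flatness at most $1-4^{-L}/80$. Place this vector on every interval, and any unit vector on the remainder.

The backward light cone of an interior qubit stays inside its interval. Hence the interior bits of different intervals are independent, and their laws depend only on gates inside the intervals. The total flatness is thus at most $(1-4^{-L}/80)^{\lfloor n/r\rfloor}$. The full circuits have a $(1/D)$-net of logarithmic size $O(n^3)$, so Theorem 7 applies. ∎

### 5.4 Nonadaptive Qubit Measurements

Without adaptivity, a noisy GHZ state in an unknown frame gives an explicit exponent.

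**Proposition 12.** *For $m$ qubits and $\varepsilon\le1/24$, every nonadaptive product-basis protocol with accuracy $\varepsilon$ uses at least $(3/2)^m/(324\varepsilon^2)$ copies.*

*Proof.* Draw independent Haar bases $(p_i,q_i)$ of $\mathbb C^2$. Put $p=\bigotimes_i p_i$, $q=\bigotimes_i q_i$ and
$$\rho_\theta=2^{-m-1}I+\tfrac14\big(pp^\dagger+qq^\dagger+\theta(pq^\dagger+qp^\dagger)\big).$$
The purity is a constant plus $\theta^2/8$, so it differs by more than $2\varepsilon$ between $\theta=1$ and $\theta=1-12\varepsilon$.

Let $\vartheta_i$ be the angle between the $i$th measurement axis and the Bloch vector of $p_i$. Every outcome has probability at least $2^{-m-1}$, and its two probabilities differ by at most $6\varepsilon2^{-m}\prod_i\sin\vartheta_i$. The $\chi^2$ divergence for one copy is therefore at most $72\varepsilon^2\prod_i\sin^2\vartheta_i$, which has mean $72\varepsilon^2(2/3)^m$.

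Reveal the frames after the measurements. The Kullback–Leibler divergence for $N$ copies is then at most $72N\varepsilon^2(2/3)^m$. Pinsker's inequality requires it to be at least $2/9$. ∎

## 6 Conclusion

We showed that product bases cannot attain the global rate for purity or inner product estimation. Up to a logarithmic factor in the dimension, the overhead is $2^{\Theta(m)}$ for $m$ sites of any size. For qubits, we lowered the upper bound from $4.5^{m/2}$ to $3^{m/2}$.

We have not determined the exact base of the overhead, and our dependence on $1/\varepsilon$ is not optimized. Our lower bound also leaves open protocols in which the basis of one site depends on the outcomes at other sites of the *same* copy. Such measurements can make any known state of qubits flat (Gupta et al., 2025), so they call for a different argument.

## Appendix A. Proofs for Section 3

### A.1 Two Lemmas

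**Lemma 13.** *Let $M_1,\dots,M_w$ be independent random positive semidefinite operators on real Euclidean spaces. Suppose $q\ge1$ and $\|\langle o,M_io\rangle\|_{L^q}\le\kappa_i\|o\|^2$ for all $o$. Then $\|\langle o,\bigotimes_iM_i\,o\rangle\|_{L^q}\le\|o\|^2\prod_i\kappa_i$ for every tensor $o$.*

*Proof.* Write $o=\sum_je_j\otimes o_j$ with the $e_j$ orthonormal, and let $M'=\bigotimes_{i\ge2}M_i$. The quadratic form equals $\mathrm{tr}(\Gamma M_1)$, where $\Gamma_{jk}=\langle o_j,M'o_k\rangle$ is positive semidefinite. Diagonalize $\Gamma$ and apply Minkowski's inequality. The $L^q$ norm conditional on $M'$ is then at most $\kappa_1\sum_j\langle o_j,M'o_j\rangle$. A second application of Minkowski's inequality and induction complete the proof. ∎

**Lemma 14.** *Let $O$ be a traceless Hermitian $d\times d$ matrix with $\|O\|=1$, and let $Y=(d+1)\|\mathcal D_uO\|^2$. Then $\mathbb EY^{4/3}\le\ell^{1/3}$. If $d=2$, then also $\mathbb EY^2=9/5$.*

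*Proof.* For $d=2$, we have $Y=3t^2$ with $t$ uniform on $[-1,1]$. Thus $\mathbb EY^2=9/5$ and $(\mathbb EY^{4/3})^3=3^7/11^3<5/3$.

Let $d\ge3$. We have $Y-1=\mathrm{tr}[(O\otimes O)W_u]$, where
$$W_u=(d+1)\sum_{v\in u}(vv^\dagger)^{\otimes2}-I-\mathsf F,\qquad\|W_u\|^2=d(d^2-1).$$
The operator $W_u$ is supported on the symmetric subspace and has zero partial trace. Such operators form the irreducible representation of highest weight $(2,0,\dots,0,-2)$, of dimension $d^2(d-1)(d+3)/4$. The restriction of $O\otimes O$ to the symmetric subspace has squared norm $(1+\mathrm{tr}\,O^4)/2$. Schur orthogonality gives
$$\mathrm{Var}(Y)\le\frac{4(d+1)}{d(d+3)}\cdot\frac{1+\mathrm{tr}\,O^4}2 .$$
For $d=3$, tracelessness implies $\mathrm{tr}\,O^4=1/2$, so the bound is $2/3$. For $d\ge4$, it is at most $5/7$. In both cases $\mathbb EY^2\le\ell$. Since $\mathbb EY=1$, Hölder's inequality gives $\mathbb EY^{4/3}\le\ell^{1/3}$. ∎

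### A.2 Proof of Theorem 2

**Part 1.** The kernel $f_w$ is positive semidefinite with constant diagonal $G_w$, so $|f_w|\le G_w$. Moreover,
$$\sum_w\ell^wG_w=\Big(\frac{1+\ell(d^2-1)}d\Big)^m=(2d-1)^m .$$

**Part 2.** By Parseval's identity, $\sum_wf_w^2$ is the average over $|t|=1$ of $\prod_i|1/d+t(d+1)k_{\{i\}}|^2$. Since $k_{\{i\}}^2=(1-2/d)k_{\{i\}}+(d-1)/d^2$, the $i$th factor equals $\alpha_0+\alpha_1(t)k_{\{i\}}$. Here $\alpha_0>0$ does not depend on $t$, and
$$\alpha_1(t)=\frac{2(d+1)\,\mathrm{Re}\,t}{d}+(d+1)^2\Big(1-\frac2d\Big).$$
We have $|\alpha_1(t)|\le\alpha_1(1)$ and $\mathbb E[k_S\mid U]\ge0$. So the conditional expectation of the product is largest at $t=1$, where it equals $A$. This proves $A_w\le A$.

Next, $f^2=\prod_i(1+(d^2-1)\mathbf 1[x_i=y_i])$, and (1) gives
$$\mathbb EA=\mathrm{tr}\big[(\rho\otimes\rho)(dI+(d-1)\mathsf F)^{\otimes m}\big]\le(2d-1)^m .$$

**Part 3.** Lemmas 13 and 14 give $\|Y_S\|_{L^{4/3}}\le\ell^{|S|/4}\|\rho_S\|^2$. Sum over $|S|=w$ and use $\sum_S\|\rho_S\|^2\le1$.

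**Part 4.** For qubits, $f^2=\prod_i(5/2+3k_{\{i\}})$, so $A=5^m\sum_S5^{-|S|}Y_S$.

The variable $Y_S$ depends only on the bases at sites in $S$. Averaging $Y_T$ over the other bases replaces the corresponding factors by the identity. Cauchy–Schwarz and Lemma 13 with $q=2$ therefore give
$$\mathbb E[Y_SY_T]\le(9/5)^{|S|}\|\rho_S\|^2\|\rho_T\|^2 .$$
For $0\le\theta\le1$, we also have
$$\sum_S\theta^{|S|}\|\rho_S\|^2=\mathrm{tr}\Big[(\rho\otimes\rho)\big(\theta\mathsf F+\tfrac{1-\theta}2I\big)^{\otimes m}\Big]\le\Big(\frac{1+\theta}2\Big)^m .$$
Taking $\theta=9/25$ yields $\mathbb E[XA]\le5^m(17/25)^m$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 4

**Accuracy in each basis.** The kernel $f_w^2$ is positive semidefinite by the Schur product theorem. Its parameters in Lemma 3 satisfy $\theta=A_w$ and $\gamma\le G_w\sqrt{A_w}$. Each estimate in step 1 thus has variance at most $\max(A_w,a)^2/16$. If $\hat A\ge A_w$, each estimate in step 2 has variance at most $\delta^2\max(X_w,2^j)^2/4$.

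Apply Chebyshev's inequality, take medians, and use a union bound. With probability at least $0.99$, every basis satisfies
$$A_w\le\hat A\le3\max(A_w,a),\qquad|\hat X-X_w|\le\delta\max(X_w,2^j).\tag{2}$$

**Total error.** Assume (2). If $j\ge1$ and $X_w\le2^{j-2}$, then $g_j(\hat X)=g_j(X_w)=0$. In the other cases we use that $g_j$ is 1-Lipschitz. This gives
$$|g_j(\hat X)-g_j(X_w)|\le4\delta(X_w+1),$$
and the right side has mean at most $8\delta$.

Since $\mathbb Eg_j(X_w)^2\le2^j\,\mathbb EX_w\le2^j$, the average of $g_j(X_w)$ over $N_j$ bases has standard deviation at most $\delta$. By Theorem 2(3), the cutoff loses
$$\mathbb E(X_w-2^{J_w})_+\le2^{-J_w/3}\,\mathbb EX_w^{4/3}\le\delta .$$

Let $P=O(m(m+\log(1/\delta)))$ be the number of pairs $(w,j)$. On the event (2), the error is bounded by a random variable of mean at most $10P\delta$. This is at most $\varepsilon/100$ if the constant in $\delta$ is small. By Markov's inequality, the error is at most $\varepsilon$ with probability at least $0.98$.

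**Number of copies.** By Theorem 2(2), on the event (2) the number of copies is bounded by a random variable of mean
$$\lesssim R\sum_{w,j}\delta^{-2}\Big(2^j+\frac{2^jG_w}{\sqrt a}+\frac{\sqrt a}{\delta^2}\Big)\lesssim RP\,\delta^{-5}\sqrt a .$$
Here we used $2^j\le2\ell^w/\delta^3$, $\ell^2\le2d-1$ and Theorem 2(1). Also $R=O(m+\log(1/\delta))$. Stopping the algorithm at 100 times this bound adds at most $0.01$ to the failure probability. ∎

### B.2 Proof of Theorem 5

The guarantee for step 1 is unchanged. A retained basis has $A_w\le3a$, so it satisfies (2). A discarded basis has $A_w>a$. By Theorem 2(2) and 2(4), the additional error for each pair $(w,j)$ has mean at most
$$\mathbb E\big[X_w\mathbf 1[A_w>a]\big]\le\mathbb E[XA]/a\le\delta .$$
The count of copies is as before, with the new value of $a$. ∎

## Appendix C. Proofs for Section 5

We prove Theorem 7. Put $T=c_1\sqrt{D/(\eta\log D)}$ for a small absolute constant $c_1$. For large $D$,
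$$T\le D^{0.55},\qquad\eta T\ge D^{0.4}.\tag{3}$$
Suppose that a protocol with accuracy $1/20$ uses at most $T$ copies. All estimates below hold for each value of its random seed. For a vector $x$ and a basis vector $v$, write $x_v=v^\dagger x$.

We use two standard facts about marked point processes with a predictable intensity $\lambda$ (Brémaud, 1981):

- Up to a bounded stopping time, the likelihood of a record is the product of $\lambda$ over its points, times the exponential of minus the integrated total intensity.
- If $\lambda$ depends on a hidden parameter, the intensity relative to the observed history is the posterior mean of $\lambda$.

Our use of Gaussian conditioning resembles that in query lower bounds (Simchowitz et al., 2018). The last step is the Hellinger process argument of Kabanov et al. (1986).

### C.1 The Two Hypotheses

Let $\beta=\sqrt D\,\phi$, and let $z$ be a standard complex Gaussian vector in $\phi^\perp$. Under hypothesis $i\in\{0,1\}$, the state is $R_i/\mathrm{tr}R_i$, where
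$$R_0=(z+\beta)(z+\beta)^\dagger+\beta\beta^\dagger+I,\qquad R_1=zz^\dagger+2\beta\beta^\dagger+I .$$
Both traces equal $\|z\|^2+3D$. As $D\to\infty$, the purities converge in probability to $7/16$ and $5/16$. The laws of the protocol's outcomes must therefore have total variation distance at least $1/3-o(1)$.

### C.2 An Experiment with Gaussian Posteriors

Let $\varphi_s(y)=e^{-|y|^2/s}/(\pi s)$ for $y\in\mathbb C$. For each basis vector $v$, define
$$\sigma_v^2=1+|\beta_v|^2,\qquad\omega_v=|\beta_v|/\sigma_v,$$
$$h_{v,-}(y)=|\beta_v||y|+\mathrm{Re}(\bar\beta_vy),\qquad h_{v,+}(y)=|y+\beta_v|^2-h_{v,-}(y).$$
These functions satisfy
$$0\le h_{v,-}\le2|\beta_v||y|,\qquad0\le h_{v,+}\le|y|^2+|\beta_v|^2 .$$
By the flatness assumption, $B_U=\sum_{v\in U}\omega_vvv^\dagger$ satisfies $0\preceq B_U\preceq I$ and $\mathrm{tr}B_U\le\eta D$.

Consider a point process on $[0,T]$ with marks $(v,\nu,y)$. Here $v$ belongs to the current basis $U_t$, the sign $\nu$ is $\pm1$, and $y\in\mathbb C$. The protocol selects $U_t$ from the earlier values of $v$, and keeps its last basis after it finishes. Given $z$, the intensities under hypotheses 0 and 1 are, respectively,
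$$D^{-1}h_{v,\nu}(y)\,\varphi_{\sigma_v^2}(y-z_v)\qquad\text{and}\qquad D^{-1}h_{v,\nu}(y)\,\varphi_{\sigma_v^2}(y-\nu z_v).$$

We have $h_{v,+}(y)+h_{v,-}(y)=|y+\beta_v|^2$ and $h_{v,+}(y)+h_{v,-}(-y)=|y|^2+|\beta_v|^2$. Summing over $\nu$ and integrating over $y$ therefore gives the rate $v^\dagger R_iv/D$ under hypothesis $i$. Thus the successive values of $v$ have exactly the law of measurement outcomes.

The total rate is $3+\|z\|^2/D$, so at least $T$ points occur with probability $1-o(1)$. It suffices to show that the two laws of the whole record are at distance at most $1/4$.

As a function of $z$, the likelihood is Gaussian. Under either hypothesis, the posterior covariance $\Sigma_t$ is the inverse of the compression to $\phi^\perp$ of
$$(1+t/D)I+\sum_kv_kv_k^\dagger/\sigma_{v_k}^2,$$
extended by zero on $\phi$. The sum runs over the points up to time $t$. In particular, $0\preceq\Sigma_t\preceq I$.

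The posterior means are $\mu_t$ under hypothesis 0 and $\mu_t-\Delta_t$ under hypothesis 1, where
$$\mu_t=\Sigma_t\sum_k\frac{y_kv_k}{\sigma_{v_k}^2},\qquad\Delta_t=2\Sigma_t\xi_t,\qquad\xi_t=\sum_{k:\,\nu_k=-1}\frac{y_kv_k}{\sigma_{v_k}^2}.$$
We omit $t$ when a quantity is evaluated just before time $t$. Put $s_v=\sigma_v^2+v^\dagger\Sigma v\in[\sigma_v^2,2\sigma_v^2]$. The intensities relative to the observed history are
$$\lambda^0=D^{-1}h_{v,\nu}(y)\,\varphi_{s_v}(y-\mu_v),\qquad\lambda^1=D^{-1}h_{v,\nu}(y)\,\varphi_{s_v}\big(y-\nu(\mu_v-\Delta_v)\big).$$

### C.3 The Hellinger Rate

Define $H_0=0$ and
$$\dot H_t=\frac12\sum_{v\in U_t}\sum_{\nu}\int\big(\sqrt{\lambda^0}-\sqrt{\lambda^1}\big)^2dy .$$

**Lemma 15.** *With $K=\sqrt{\log D}$, we have*
$$D\dot H_t\lesssim K^2\|\Delta\|^2+\sum_{v\in U_t}(|\mu_v|-K)_+^2+\mu^\dagger B_{U_t}\mu .$$

*Proof.* For $x,x'\in\mathbb C$,
$$\int(1+|y|)^2\Big(\sqrt{\varphi_1(y-x)}-\sqrt{\varphi_1(y-x')}\Big)^2dy\lesssim|x-x'|^2+|x|^2\min(1,|x-x'|^2).$$
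Indeed, if $|x-x'|\ge1$, bound the squared difference by the sum of the two densities. Otherwise, differentiate along the segment from $x$ to $x'$, which gives the bound $C|x-x'|^2(1+|x|^2)$.

Now rescale $y$ by $\sqrt{s_v}$, and use
$$h_{v,+}\le s_v(1+|y|/\sqrt{s_v})^2,\qquad h_{v,-}\le2\omega_vs_v(1+|y|/\sqrt{s_v})^2 .$$
Up to a constant, the term $(v,+)$ contributes at most $|\Delta_v|^2+|\mu_v|^2\min(1,|\Delta_v|^2)$ to $D\dot H_t$. The term $(v,-)$ contributes at most $\omega_v(|\mu_v|^2+|\Delta_v|^2)$. Finally, apply $|\mu_v|^2\le2K^2+2(|\mu_v|-K)_+^2$ in the first contribution. ∎

### C.4 Bounding the Posterior Means

All expectations in this subsection are under hypothesis 0. Let $\tau$ be the first time at which $\|\mu_t\|^2>D^{0.6}$, and let $\mathcal N$ be the net in Theorem 7.

**Lemma 16.** *We have $\Pr(\tau\le T)=o(1)$. Moreover, for each $t\le T$, each of*
$$\sup_{U\in\mathcal B}\mu_t^\dagger B_U\mu_t,\qquad\|\Delta_t\|^2,\qquad\sup_{U\in\mathcal B}\sum_{v\in U}(|v^\dagger\mu_t|-K)_+^2,$$
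*multiplied by $\mathbf 1[t<\tau]$, has expectation $O(\eta T)$.*

*Proof.* The posterior mean $\mu_t$ is a square-integrable martingale of finite variation, so it is the compensated sum of its jumps. Write $y=\mu_v+\sqrt{s_v}\,\zeta$. By the Gaussian update formula, the jump is
$$J=\Sigma v\,\zeta/\sqrt{s_v}.$$
The intensity of $(v,\zeta)$ is
$$D^{-1}|y+\beta_v|^2\varphi_1(\zeta)\lesssim D^{-1}s_v(1+|\mu_v|^2)(1+|\zeta|^2)\varphi_1(\zeta).\tag{4}$$
Write $\int\cdot\,d\lambda$ for integration against this intensity. For $0\preceq B\preceq I$, it follows that
$$\int J^\dagger BJ\,d\lambda\lesssim\frac1D\sum_v(1+|\mu_v|^2)\,v^\dagger\Sigma B\Sigma v\le\frac{\mathrm{tr}B+\|\mu\|^2}D .\tag{5}$$
Take $B=I$ and use $\mathbb E\|\mu_t\|^2\le\mathbb E\|z\|^2\le D$. This gives $\mathbb E\|\mu_T\|^2\lesssim T$. Doob's inequality and (3) yield $\Pr(\tau\le T)\lesssim D^{-0.05}$.

**First quantity.** The protocol chooses its basis after seeing the data, so we need a bound that is uniform over $\mathcal B$. Fix $B=B_U$, and put $Q_t=\mu_t^\dagger B\mu_t$ and $\kappa=D^{-0.3}/4$. The jump of $Q$ is $q=2\,\mathrm{Re}(\mu^\dagger BJ)+J^\dagger BJ$. Before $\tau$,
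$$\kappa|q|\le\frac{|\zeta|}2+\frac{|\zeta|^2}4,\qquad q^2\lesssim\frac{(1+|\mu^\dagger B\Sigma v|^2)(1+|\zeta|^4)}{s_v}.$$
By (4), (5) and $e^x-1\le x+x^2e^{|x|}$, the drift of $e^{\kappa Q}$ divided by $e^{\kappa Q}$ is
$$\int\big(e^{\kappa q}-1-2\kappa\,\mathrm{Re}(\mu^\dagger BJ)\big)d\lambda\lesssim\kappa\Big(\eta+\frac{\|\mu\|^2}D\Big)+\kappa^2\,\frac{D+2\|\mu\|^2+\|\mu\|^4}D\lesssim\kappa\eta .$$
The last step uses $\|\mu\|^2\le D^{0.6}$ and $\eta\ge D^{-0.1}$. Hence $\mathbb Ee^{\kappa Q_{t\wedge\tau}}\le e^{C\kappa\eta T}$. Summing over the net and applying Jensen's inequality and (3), we obtain
$$\mathbb E\max_{U\in\mathcal N}\mu_{t\wedge\tau}^\dagger B_U\,\mu_{t\wedge\tau}\le C\eta T+D^{0.1}/\kappa\lesssim\eta T .$$

The map $U\mapsto B_U$ is $(2+\sqrt D)$-Lipschitz in operator norm. Before $\tau$, passing from $\mathcal N$ to $\mathcal B$ therefore costs at most $3D^{0.1}$.

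**Second quantity.** Since $\|\Delta_t\|\le2\|\xi_t\|$, it suffices to bound $\xi$. Split it into a martingale and its compensator. Before $\tau$, the predictable quadratic variation of the martingale grows at rate
$$\frac1D\sum_v\int\frac{|y|^2}{\sigma_v^4}\,h_{v,-}(y)\,\varphi_{s_v}(y-\mu_v)\,dy\lesssim\frac1D\sum_v\omega_v(1+|\mu_v|^3)\le\eta+\frac{\|\mu\|^3}D\le2\eta .$$
In the basis $U_t$, the derivative of the compensator has coordinates of modulus $O((|\beta_v|+|\mu_v|^2)/D)$. Its norm is thus $O((\sqrt D+\|\mu\|^2)/D)=O(D^{-0.4})$. Consequently,
$$\mathbb E\|\xi_{t\wedge\tau}\|^2\lesssim\eta T+T^2D^{-0.8}\lesssim\eta T .$$

**Third quantity.** Put $\Psi_U(x)=\sum_{v\in U}(|x_v|-K)_+^2$. This function is convex, and its square root is 1-Lipschitz. Gaussian tails give $\mathbb E\Psi_U(z)\le De^{-K^2}=1$. By Gaussian concentration and approximation by the net,
$$\mathbb E\sup_{U\in\mathcal B}\Psi_U(z)\lesssim1+\log|\mathcal N|+\mathbb E\|z\|^2/D^2\lesssim D^{0.1}.$$
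Since $\mu_t$ is a conditional expectation of $z$, Jensen's inequality gives the same bound for $\mu_t$. ∎

### C.5 Proof of Theorem 7

Lemmas 15 and 16 give
$$\mathbb EH_{T\wedge\tau}\lesssim\frac{T^2\eta\log D}{D}=c_1^2 .$$
Let $\tau'$ be the minimum of $T$, $\tau$ and the first time at which $H$ reaches $1/200$.

Consider the two likelihoods stopped at $\tau'$. Their geometric mean is $e^{-H_{\tau'}}$ times the likelihood of the process with intensity $\sqrt{\lambda^0\lambda^1}$. This process does not explode before $\tau'$, because $H$ and the total mass of $\lambda^0$ are bounded there.

The Hellinger affinity of the two stopped records is therefore at least $e^{-1/200}$. Their total variation distance is at most $\sqrt{1-e^{-1/100}}\le1/10$.

Passing to the full records adds at most the probability, under hypothesis 0, of stopping early. The distance between the full records is thus at most
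$$\frac1{10}+\Pr(\tau\le T)+200\,\mathbb EH_{T\wedge\tau}.$$
This is below $1/4$ for small $c_1$ and large $D$, which contradicts Section C.1. ∎
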